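\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bK}{\mathbb{K}}
\newcommand{\bL}{\mathbb{L}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\Dx}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\softO}{\tilde{\mathcal{O}}}
\newcommand{\Mat}[3]{\langle #1,#2,#3\rangle}
\newcommand{\Op}{\langle d_B,r_B;d_A,r_A\rangle}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{Products of Ordinary Differential Operators\\ versus Products of Rectangular Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bostan, Chyzak and Le Roux proved that, in characteristic zero, multiplying two differential operators of degree and order $n$ is equivalent to multiplying $n\times n$ matrices, and that eight matrix products suffice.
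We extend the equivalence to every field and to factors with unrelated degrees and orders: up to a constant number of calls and a softly linear overhead, the product in the Weyl algebra is equivalent to one explicit product of rectangular polynomial matrices.
For approximate algorithms, in the sense of border rank, we lower the constant from eight to four, which is optimal for $n\geq4$.
For operators of degree and order $n$ with integer coefficients of at most $n^{2/\sqrt5}$ bits, we combine our reduction with recent bounds on rectangular matrix products to lower the exponent of the bit complexity from $13/4$ to $1+\sqrt5$.
\end{abstract}

\section{Introduction}

Fast algorithms for linear differential operators rest on fast multiplication, as they do for polynomials~\cite{vdH16}.
Over a field $\bK$ of characteristic zero, van der Hoeven~\cite{vdH02} reduced the product of two operators of degree and order $n$ to a constant number of $n\times n$ matrix products.
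Bostan, Chyzak and Le Roux~\cite{BCL08} brought this number down to~8 and proved the converse reduction, so that the two problems are equivalent.
They also gave an algorithm of cost $\softO(pn^2)$ in characteristic~$p$.

Benoit, Bostan and van der Hoeven~\cite{BBH12} then multiplied two operators of degree $d$ and order $r$ in $\softO\bigl(dr\min(d,r)^{\omega-2}\bigr)$ operations in characteristic zero, where $\omega$ is any feasible exponent for matrix multiplication.
Chen and Ye~\cite{ChYe24} proved a lower bound of the same shape for skew polynomials over Galois algebras.
These results bound both factors by the same degrees, and they involve square matrices only.
For factors of different shapes, they leave open which problem of linear algebra governs the cost.

We improve the results of~\cite{BCL08} in three ways.

First, we prove the equivalence for all shapes and all fields (Theorem~\ref{thm:equiv} in~\S\ref{sec:equiv}).
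Let $p$ be the characteristic of $\bK$, with the convention $p=\infty$ in characteristic zero.
For a product $BA$ in $\bK[X]\langle\Dx\rangle$ of operators with degrees less than $d_B,d_A$ and orders less than $r_B,r_A$, set
\begin{equation}\label{eq:param}
\begin{gathered}
d=\min(d_A,d_B),\qquad r=\min(r_A,r_B),\qquad m=\min(d,r,p),\\
\beta=\frac{d_Br_B}{dr},\qquad \alpha=\frac{d_Ar_A}{dr},\qquad \delta=\frac{dr}{m^2}.
\end{gathered}
\end{equation}
Computing $BA$ is equivalent to multiplying a $\beta m\times m$ matrix by an $m\times\alpha m$ matrix, with polynomial entries of degree less than~$\delta$.
Each problem is solved by a bounded number of calls to the other and by softly linear additional work.
Table~\ref{table:exp} displays some consequences.

\begin{table}[ht]
\centering
\begin{tabular}{cc|c|ccc}
$(d_B,r_B)$ & $(d_A,r_A)$ & Equivalent problem & Padding & Tile by tile & Theorem~\ref{thm:equiv}\\
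\hline
$(n,n)$ & $(n,n)$ & $\Mat nnn$ \cite{BCL08} & $9/4$ & $9/4$ & $9/4$\\
$(\sqrt n,n)$ & $(n,\sqrt n)$ & $\Mat n{\sqrt n}n$ & $9/4$ & $17/8$ & $2$\\
$(n,n)$ & $(n^2,n)$ & $\Mat nn{n^2}$ & $13/4$ & $13/4$ & $25/8$\\
$(n,n)$ & $(n^2,n^2)$ & $\Mat nn{n^3}$ & $9/2$ & $17/4$ & $49/12$\\
$(n^2,n)$ & $(n^3,n)$ & $\Mat nn{n^2}_n$ & $17/4$ & $17/4$ & $33/8$
\end{tabular}
\caption{\label{table:exp}Upper bounds on the exponent of $n$ in characteristic zero, using~\eqref{eq:rect}. ``Padding'' applies \cite{BBH12} to a common bound on the bidegrees. ``Tile by tile'' applies it to each pair of tiles from~\S\ref{sec:tiles}.}
\end{table}

Secondly, we determine the best constant for approximate algorithms (Theorem~\ref{thm:four} in~\S\ref{sec:four}).
These are the algorithms of~\cite{BCRL79}: they compute over $\bK(\eps)$ and return the result up to $\bigO(\eps)$.
Over any field, four $n\times n$ matrix products suffice for operators of degree and order less than $n$, in $\Dx$ or in the Euler derivation~$\theta$.
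For $n\geq4$, no linear reduction to three such products exists.
For exact algorithms we obtain less: in characteristic zero, the constant 8 of~\cite{BCL08} drops to 7 for $\theta$, and we do not improve it for~$\Dx$.

Thirdly, unequal shapes help even for operators of degree and order $n$, when the coefficients are small integers.
The coefficients of the product can have on the order of $n\log n$ bits, so the algorithms above, run modulo enough primes, have bit complexity $\softO(n^{\omega+1})$.
This currently gives the exponent $13/4$.
We obtain the exponent $1+\sqrt5<3.237$ for input coefficients of at most $n^{2/\sqrt5}$ bits (Theorem~\ref{thm:bits} in~\S\ref{sec:bits}).

\paragraph*{Bases and bidegree}
The Weyl algebra $W=\bK[X]\langle\Dx\rangle$ is defined by $\Dx X=X\Dx+1$, and $\bK[X]\langle\theta\rangle$ by $\theta X=X(\theta+1)$.
We write $W_{d,r}$ for the space of operators of bidegree less than $(d,r)$.
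It has the \emph{canonical basis} $X^i\Dx^j$ and the \emph{reversed basis} $\Dx^jX^i$, where $0\leq i<d$ and $0\leq j<r$.
Inputs and outputs are written in the canonical basis.
Indices start at~0, and $(a)_k=a(a-1)\cdots(a-k+1)$.

\paragraph*{Problems and reductions}
We consider three bilinear problems, with non-integer parameters rounded up:
\begin{itemize}
\item $\Op$: multiply $B\in W_{d_B,r_B}$ by $A\in W_{d_A,r_A}$;
\item $[\beta,\alpha]_{d,r}$: given $\beta$ operators $B_i$ and $\alpha$ operators $A_j$ in $W_{d,r}$, compute all the $B_iA_j$;
\item $\Mat abc_\delta$: multiply an $a\times b$ by a $b\times c$ matrix with entries in $\bK[z]$ of degree less than $\delta$. We omit $\delta$ when it is~1.
\end{itemize}
We count operations in $\bK$ (``ops'') in straight-line programs with free constants, and $\softO$ hides logarithmic factors.
A problem \emph{reduces} to another if it is solved by applying linear maps to its two arguments, calling the other problem $\bigO(1)$ times, and applying a linear map to the results.
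The linear maps must have softly linear cost in the total size of the input and output.
Two problems are \emph{equivalent} if each reduces to the other.
The implied constants depend neither on the parameters nor on the field.
The problems that we compare have the same size up to a constant factor, so our reductions can be composed.

\paragraph*{Known complexity results}
Parts (a) and (b) of the next lemma are in~\cite[Ch.~8--10]{GaGe}, part~(c) is in~\cite{Gerhard00} (see also \cite[Lemma~1]{BCL08}), and (d) is the transposition principle~\cite{BLS03}.

\begin{lemma}\label{lem:known}
Over any field, the following operations on polynomials of degree less than $n$ cost $\softO(n)$ ops:
\emph{(a)} product and Taylor shift;
\emph{(b)} reduction and Chinese remaindering for pairwise coprime moduli of total degree $n$, in particular evaluation and interpolation;
\emph{(c)} conversion between the monomial and falling factorial bases, in both directions;
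\emph{(d)} the transposes of the linear maps in \emph{(b)} and \emph{(c)}.
\end{lemma}

Let $\omega(s)$ be the exponent of $\Mat n{n^s}n$, which is unchanged by permuting the three dimensions.
Extending the bound $\omega(1)\leq9/4$ of~\cite{OAI26}, Uzna\'nski~\cite[Cor.~1.2]{Uzn26} proved that in characteristic zero
\begin{equation}\label{eq:rect}
\omega(s)\leq1+s+\frac1{4s}\qquad\text{for } s\geq\frac12;
\end{equation}
see also~\cite{ABZ26}.
We use this bound only for the numerical exponents in Table~\ref{table:exp} and Theorem~\ref{thm:bits}.

\section{Cutting operators into tiles}\label{sec:tiles}

In this section, we show that a product of two operators of different shapes is equivalent to a table of products of operators of a single shape.
The tool is a noncommutative form of Kronecker's substitution.
It relies on the following change of basis, due in characteristic zero to~\cite[Th.~4]{BBH12}.

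\begin{lemma}\label{lem:reorder}
Over any field, conversion between the canonical and reversed bases of $W_{d,r}$ costs $\softO(dr)$ ops in both directions.
\end{lemma}

\begin{proof}
If $d,r\leq p$, Leibniz's rule reads
\[
\frac{\Dx^j}{j!}\,\frac{X^i}{i!}=\sum_{s=0}^{\min(i,j)}\frac1{s!}\,\frac{X^{i-s}}{(i-s)!}\,\frac{\Dx^{j-s}}{(j-s)!}.
\]
After scaling by factorials, each diagonal of the array of coefficients, read backwards, is thus multiplied by the truncated series $\exp(t)$.
The inverse conversion uses $\exp(-t)$.
In general, $X^p$ and $\Dx^p$ are central, so the array splits into blocks of size at most $p\times p$ which are converted separately.
\end{proof}

Multiplication by a power of $X$ on the left, or of $\Dx$ on the right, shifts the array of canonical coefficients.
Multiplication by a power of $X$ on the right, or of $\Dx$ on the left, shifts the array of reversed coefficients.
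By Lemma~\ref{lem:reorder}, all four operations have softly linear cost in the size of the resulting array.

\begin{lemma}\label{lem:cut}
Let $k,l,k',l'$ be positive integers with $\min(k,k')=\min(l,l')=1$.
For a family $T$ of operators indexed by $u<k$, $v<l$, $u'<k'$, $v'<l'$, set
\[
\Phi_{d,r}(T)=\sum_{u,v,u',v'}X^{ud}\Dx^{vr}\;T_{u,v,u',v'}\;X^{u'd}\Dx^{v'r}.
\]
\emph{(a)} For families in $W_{2d,2r}$, the map $\Phi_{d,r}$ costs $\softO(kk'll'dr)$ ops.
\emph{(b)} It maps the families in $W_{d,r}$ bijectively onto $W_{kk'd,\,ll'r}$, and the inverse has the same cost.
\end{lemma}

\begin{proof}
At most one of $u,u'$ varies, and at most one of $v,v'$.
So $\Phi_{d,r}$ is computed in two stages, taken in a suitable order.
One stage forms sums $\sum_uX^{ud}T_u$ or $\sum_uT_uX^{ud}$, and the other forms sums $\sum_v\Dx^{vr}T_v$ or $\sum_vT_v\Dx^{vr}$.
In the appropriate basis, each stage shifts arrays and adds them, which proves~(a).
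For families in $W_{d,r}$, the shifted arrays are disjoint and fill a rectangle.
Each stage is then a concatenation, which proves~(b).
\end{proof}

The next lemma lets us ignore constant factors in the parameters.

\begin{lemma}\label{lem:scale}
\emph{(a)} In each of the three problems, changing the parameters by bounded factors gives an equivalent problem.
\emph{(b)} The product of $a\times b$ by $b\times c$ matrices over $\bK[z]/(z^e-1)$ is equivalent to $\Mat abc_e$.
For entries in $\bK[Y,z]$ of bidegree less than $(e,f)$, it is equivalent to $\Mat abc_{ef}$.
\end{lemma}

\begin{proof}
(a) Decreasing a parameter is handled by padding with zeros, so consider multiplication of all parameters by a fixed integer~$c$.
Matrices, polynomials and lists of operators are cut into blocks.
By Lemma~\ref{lem:cut}(b), operators $B\in W_{cd_B,cr_B}$ and $A\in W_{cd_A,cr_A}$ are written as
\[
B=\sum_{u,v<c}X^{ud_B}\Dx^{vr_B}B_{u,v},\qquad A=\sum_{u,v<c}A_{u,v}X^{ud_A}\Dx^{vr_A},
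\]
with $B_{u,v}\in W_{d_B,r_B}$ and $A_{u,v}\in W_{d_A,r_A}$.
Then $BA$ follows from the $c^4$ products $B_{u,v}A_{u',v'}$ by a bounded number of shifts and changes of basis.
The same applies to every pair $B_i,A_j$ in $[\beta,\alpha]_{cd,cr}$.

(b) A product modulo $z^e-1$ is obtained by reducing a polynomial product, and it equals the polynomial product when the degrees are less than $\lceil e/2\rceil$.
A bivariate product is recovered from its image under $Y\mapsto z^{2f}$.
Conversely, a polynomial of degree less than $ef$ is the image under $Y\mapsto z^f$ of a polynomial of bidegree less than $(e,f)$.
We conclude by~(a).
\end{proof}

\begin{proposition}\label{prop:tiles}
With the notation~\eqref{eq:param}, Problems $\Op$ and $[\beta,\alpha]_{d,r}$ are equivalent.
\end{proposition}

\begin{proof}
Put $k=\lceil d_B/d\rceil$, $l=\lceil r_B/r\rceil$, $k'=\lceil d_A/d\rceil$ and $l'=\lceil r_A/r\rceil$.
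These integers satisfy the hypothesis of Lemma~\ref{lem:cut}.
Since $\beta\leq kl\leq4\beta$ and $\alpha\leq k'l'\leq4\alpha$, we may replace the second problem by $[kl,k'l']_{d,r}$.

Given $B$ and $A$, Lemma~\ref{lem:cut}(b) provides \emph{tiles} $B_{u,v},A_{u',v'}\in W_{d,r}$ such that
\[
B=\sum_{u<k,\,v<l}X^{ud}\Dx^{vr}B_{u,v},\qquad A=\sum_{u'<k',\,v'<l'}A_{u',v'}X^{u'd}\Dx^{v'r}.
\]
The products $T_{u,v,u',v'}=B_{u,v}A_{u',v'}$ lie in $W_{2d,2r}$, and $BA=\Phi_{d,r}(T)$ is computed by Lemma~\ref{lem:cut}(a).

Conversely, given arbitrary tiles, form the same two sums with $(2d,2r)$ in place of $(d,r)$.
They lie in $W_{4d_B,4r_B}$ and $W_{4d_A,4r_A}$, so their product reduces to $\Op$ by Lemma~\ref{lem:scale}.
This product is $\Phi_{2d,2r}(T)$, from which Lemma~\ref{lem:cut}(b) recovers~$T$.
\end{proof}

\section{Equivalence in all bidegrees}\label{sec:equiv}

We now replace each tile by a matrix.
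The matrices of the $B_i$ are stacked vertically and those of the $A_j$ horizontally, so that a single rectangular product contains all the $B_iA_j$.

As in~\cite{BBH12}, the automorphism $X\mapsto\Dx$, $\Dx\mapsto-X$ exchanges $W_{d,r}$ and $W_{r,d}$.
By Lemma~\ref{lem:reorder}, it and its inverse cost $\softO(dr)$ ops.
We therefore assume $r\leq d$.

\subsection{Tiles of order at most the characteristic}\label{ssec:large}

Our evaluation map combines the Hermite evaluation of~\cite{BBH12} with the series products of~\cite[\S4.2]{BCL08}.
Working at a symbolic root of unity avoids any assumption on the size of~$\bK$.

Let $e$ be a positive integer which is nonzero in $\bK$, and let $R=\bK[z]/(z^e-1)$.
The algebra $W$ acts $R$-linearly on $R[t]$, with $X$ acting as $z+t$ and $\Dx$ as $d/dt$.
For $P\in W$, let $E^P_{a,b}$ be the $a\times b$ matrix over $R$ whose entry $(i,k)$ is the coefficient of $t^i$ in $P(t^k)$.

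\begin{lemma}\label{lem:eval}
For $N\leq p$, the map $P\mapsto E^P_{N,N}$ is a $\bK$-linear bijection from $W_{eN,N}$ to $R^{N\times N}$.
It and its inverse cost $\softO(eN^2)$ ops.
\end{lemma}

\begin{proof}
Let $g=\sum_{a<eN}g_aX^a$, and write $g(z+t)=\sum_ic_it^i$.
Then
\[
i!\,z^ic_i=\sum_{u<e}z^u\sum_{v<N}(u+ev)_i\;g_{u+ev}.
\]
For fixed $u$, the matrix $\bigl((u+ev)_i\bigr)_{i,v<N}$ is the transpose of the matrix that evaluates polynomials, given in the falling factorial basis, at the points $u+ev$.
These $N$ points are distinct in~$\bK$.
Moreover, $i!$ is invertible for $i<N$, and multiplication by $z^i$ is a cyclic shift.
By Lemma~\ref{lem:known}, the map $g\mapsto(c_i)_{i<N}$ is thus a bijection of cost $\softO(eN)$ in both directions.

Apply it to the coefficient of each $\Dx^j$ in $P$, and call the results $c_{i,j}$.
The entry $(i,k)$ of $E^P_{N,N}$ is
\[
k!\sum_{s=0}^{\min(i,k)}\frac{c_{i-s,k-s}}{s!}.
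\]
Up to factorials, each diagonal of $(c_{i,j})$ is multiplied by a truncated exponential series.
This step is also bijective, and softly linear in both directions.
\end{proof}

\begin{proposition}\label{prop:large}
If $r\leq d$ and $r\leq p$, then $[\beta,\alpha]_{d,r}$ is equivalent to $\Mat{\beta r}r{\alpha r}_{d/r}$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:scale}, we may assume that $\alpha$ and $\beta$ are integers.
Problem $[\beta,\alpha]_{d,1}$ is the same as $\Mat\beta1\alpha_d$, which settles the case $r\leq2$.
Otherwise, let $N=\lfloor r/3\rfloor$ and choose $e\in\{\lceil d/r\rceil,\lceil d/r\rceil+1\}$ nonzero in~$\bK$.
By Lemma~\ref{lem:scale}, it is enough to compare $[\beta,\alpha]_{eN,N}$ with the product of $\beta N\times N$ by $N\times\alpha N$ matrices over $R$, allowing constant factors in the parameters.
Since $3N\leq p$, Lemma~\ref{lem:eval} applies in sizes $N$, $2N$ and~$3N$.

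An operator $B$ of order less than $N$ maps $t^{a+N}R[t]$ into $t^aR[t]$.
Hence, for every $A\in W$,
\begin{equation}\label{eq:E}
E^{BA}_{a,b}=E^B_{a,a+N}\,E^A_{a+N,b}.
\end{equation}

Let $B_i,A_j\in W_{eN,N}$.
The matrices $E^{B_i}_{2N,3N}$ and $E^{A_j}_{3N,2N}$ are obtained from Lemma~\ref{lem:eval} in size~$3N$.
By~\eqref{eq:E}, one product of a $2\beta N\times3N$ matrix by a $3N\times2\alpha N$ matrix gives all the $E^{B_iA_j}_{2N,2N}$.
As $B_iA_j\in W_{2eN,2N}$, Lemma~\ref{lem:eval} recovers these operators.

Conversely, let $U_i$ and $V_j$ be the $N\times N$ blocks of two matrices to be multiplied.
Compute $B_i\in W_{eN,N}$ and $A_j\in W_{2eN,2N}$ such that
\[
E^{B_i}_{N,N}=U_i,\qquad E^{A_j}_{2N,2N}=\begin{bmatrix}V_j&0\\0&0\end{bmatrix}.
\]
Equation~\eqref{eq:E} with $a=b=N$ gives $E^{B_iA_j}_{N,N}=U_iV_j$.
This matrix is computed from $B_iA_j\in W_{3eN,3N}$ by Lemma~\ref{lem:eval} in size~$3N$.
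\end{proof}

\subsection{Tiles of order larger than the characteristic}

For finite $p$, it is classical that $W$ has representations by $p\times p$ matrices~\cite{Revoy73}; see~\cite{BCS14} for an algorithmic use.
We choose one which can be inverted quickly.

\begin{proposition}\label{prop:small}
If $p<r\leq d$, then $[\beta,\alpha]_{d,r}$ is equivalent to $\Mat{\beta p}p{\alpha p}_{dr/p^2}$.
\end{proposition}

\begin{proof}
Let $e=\lceil d/p\rceil$ and $f=\lceil r/p\rceil$, so that $f\leq e$.
By Lemma~\ref{lem:scale}, we may take $\alpha,\beta$ integers and compare $[\beta,\alpha]_{ep,fp}$ with matrix products over $\bK[Y,z]$ in bidegree less than $(e,f)$, again up to constant factors in the parameters.

Embed $W$ in $\bK[X,X^{-1}]\langle\theta\rangle$ by $X^i\Dx^j=X^{i-j}(\theta)_j$, and write operators as $P=\sum_iX^iP_i(\theta)$.
All operators below have order $\bigO(fp)$ and exponents $|i|\in\bigO(ep)$.
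By Lemma~\ref{lem:known}(c), converting one of them to or from this form costs $\softO(efp^2)$ ops.

Let operators act on $\bK[X,X^{-1},z]/(z^{2f})$, linearly in $z$, with $X$ acting by multiplication and $\theta\cdot X^k=(z+k)X^k$.
This module is free over $\bK[Y,Y^{-1},z]/(z^{2f})$, where $Y=X^p$, with basis $1,X,\dots,X^{p-1}$.
The action commutes with~$Y$.
It thus defines a ring homomorphism $P\mapsto F^P$ to $p\times p$ matrices, and the coefficient of $Y^y$ in the entry $(h,k)$ of $F^P$ is
\begin{equation}\label{eq:F}
P_{yp+h-k}(z+k)\bmod z^{2f}.
\end{equation}
For fixed $k$, every integer is uniquely of the form $yp+h-k$ with $0\leq h<p$.
The moduli $(\theta-k)^{2f}$, for $0\leq k<p$, are pairwise coprime.
By Chinese remaindering and Taylor shifts, every matrix is therefore $F^P$ for a unique $P$ of order less than $2fp$.
For the operators considered here, both conversions cost $\softO(efp^2)$ ops.

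If $P\in W_{ep,fp}$, the exponents of $Y$ in $F^P$ lie between $-e$ and~$e$.
So one product of stacked matrices, of bidegree less than $(2e+1,2f)$, gives all the $Y^{2e}F^{B_iA_j}$.
The operators $B_iA_j$ have order less than $2fp$ and are recovered from these matrices.

Conversely, let $U_i$ and $V_j$ be $p\times p$ matrices of bidegree less than $(e,f)$.
Compute $B_i$ and $A_j$ of order less than $2fp$ with $F^{B_i}=YU_i$ and $F^{A_j}=YV_j$.
By~\eqref{eq:F}, their exponents in $X$ are positive and less than $(e+1)p$, so they belong to $W_{4ep,2fp}$.
Finally, $F^{B_iA_j}=Y^2U_iV_j$, and the reduction modulo $z^{2f}$ loses nothing.
\end{proof}

\subsection{The equivalence theorem}

Propositions \ref{prop:tiles}, \ref{prop:large} and~\ref{prop:small} together prove our first result.

\begin{theorem}\label{thm:equiv}
Let $\bK$ be any field, let $d_A,r_A,d_B,r_B$ be positive integers, and define $m,\alpha,\beta,\delta$ by~\eqref{eq:param}.
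Then each of the problems
\[
\Op\qquad\text{and}\qquad\Mat{\beta m}m{\alpha m}_\delta
\]
is solved by $\bigO(1)$ calls to the other and $\softO\bigl((d_A+d_B)(r_A+r_B)\bigr)$ further ops.
The implied constants are absolute.
\end{theorem}

For example, in characteristic zero and for $k\leq n$, multiplying $W_{k,n}$ by $W_{n,k}$ is equivalent to $\Mat nkn$.
By~\eqref{eq:rect}, it costs $n^{2+o(1)}$ ops as long as $k\leq\sqrt n$, which is almost linear in the size of the output.

\section{The best constant for approximate products}\label{sec:four}

Let $D$ be $\Dx$ or $\theta$, and let $\bL=\bK(\eps)$.
We write $\bigO(\eps)$ for a vector of rational functions vanishing at $\eps=0$.
Consider the product in $\bK[X]\langle D\rangle$ in bidegree less than $(n,n)$, with operators written in the basis $X^iD^j$.
It is \emph{approximately computed by $c$ matrix products} if there are $\bL$-linear maps $\phi_h,\psi_h$ to $\bL^{n\times n}$ and $\chi_h$ from $\bL^{n\times n}$ such that
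\begin{equation}\label{eq:approx}
\sum_{h<c}\chi_h\bigl(\phi_h(B)\,\psi_h(A)\bigr)=BA+\bigO(\eps)
\end{equation}
for all $A,B$ with coefficients in~$\bK$.
This is the usual notion of degeneration~\cite[Ch.~15]{BCS97}.

We deform the operators into elements of a quantum plane, where the four sides of the square array of coefficients play the same role.
Each side will use one matrix product.

\subsection{Product of operators is a limit of product in the quantum plane}\label{ssec:deform}

Let $Q=\bL\langle x,y;\,yx=qxy\rangle$, and let $Q_n$ be the span of the $x^iy^j$ with $i,j<n$.
We use the classical limit $q\to1$, in a form valid in all characteristics:
\[
\begin{array}{lllll}
D=\Dx: & q=1+\eps^2, & \hat X=(x-1)/\eps, & \hat D=(y-1)/\eps, &
\hat D\hat X=\hat X\hat D+(1+\eps\hat X)(1+\eps\hat D);\\[2pt]
D=\theta: & q=1+\eps, & \hat X=x, & \hat D=(y-1)/\eps, &
\hat D\hat X=\hat X\hat D+\hat X(1+\eps\hat D).
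\end{array}
\]
The relations in the last column follow from $yx-xy=(q-1)xy$.
The $\hat X^i\hat D^j$ with $i,j<n$ form a basis of $Q_n$, and the change of basis costs $\softO(n^2)$ operations in $\bL$, by scalings and Taylor shifts.

The relations rewrite any product of two basis elements as a combination of the $\hat X^i\hat D^j$ with coefficients in $\bK[\eps]$.
At $\eps=0$, they become the defining relations of $\bK[X]\langle D\rangle$.
Thus, identifying $X^iD^j$ with $\hat X^i\hat D^j$, the product of $B$ by $A$ in $Q$ is $BA+\bigO(\eps)$.

\subsection{Product in the quantum plane reduces to eight triangular products}

Put $\nu=n-1$, and write elements of $Q$ as $P=\sum_lx^lP_l(y)$.
For $\gamma\in\bL$, let $x$ act on the basis $(e_k)_{k<s}$ of $\bL^s$ by $xe_k=e_{k+1}$, with $e_s=0$, and let $ye_k=\gamma q^ke_k$.
This defines a ring homomorphism $T_{\gamma,s}$ from $Q$ to lower-triangular $s\times s$ matrices, with
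\[
T_{\gamma,s}(P)_{k+l,k}=P_l(\gamma q^k).
\]
It is the $q$-analogue of the band matrices of~\cite{vdH02}; similar matrices appear in~\cite{ChYe24}.
We use the two maps
\[
T=T_{\eps,\,n},\qquad T'=T_{\eps q^n,\,n-2},
\]
the second being omitted if $n\leq2$.
Since $q$ is not a root of unity, $T(P)$ and $T'(P)$ together contain the values of $P_l$ at $(n-l)+(n-2-l)=2(\nu-l)$ distinct nonzero points when $l<\nu$.
They also contain one value of~$P_\nu$.

To reach the other sides, invert $x$ and $y$ and consider the automorphism $\sigma$ given by $x\mapsto y$, $y\mapsto x^{-1}$.
It sends $x^iy^j$ to $q^{-ij}x^{-j}y^i$.
Starting from $B^{(0)}=B$ and $A^{(0)}=A$ in $Q_n$, define
\[
B^{(h+1)}=x^{2\nu}\sigma\bigl(B^{(h)}\bigr)x^{-\nu},\qquad A^{(h+1)}=x^\nu\sigma\bigl(A^{(h)}\bigr),\qquad C^{(h)}=B^{(h)}A^{(h)}.
\]
All the $B^{(h)}$ and $A^{(h)}$ lie in $Q_n$, and $C^{(h+1)}=x^{2\nu}\sigma\bigl(C^{(h)}\bigr)$.
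Writing $c^{(h)}_{i,j}$ for the coefficient of $x^iy^j$ in $C^{(h)}$, we get
\begin{equation}\label{eq:rot}
c^{(h+1)}_{2\nu-j,\,i}=q^{-ij}c^{(h)}_{i,j}\qquad(0\leq i,j\leq2\nu).
\end{equation}
Up to known powers of $q$, each step rotates the array by a quarter turn.
In particular, $C^{(4)}$ has the same coefficients as $C^{(0)}$ up to such powers.

\begin{proposition}\label{prop:peel}
The product $C^{(0)}$ is the image of the eight matrices $T(C^{(h)})$, $T'(C^{(h)})$, $0\leq h<4$, under a fixed $\bL$-linear map which costs $\softO(n^2)$ operations in~$\bL$.
\end{proposition}

\begin{proof}
Call $\min(i,j,2\nu-i,2\nu-j)$ the \emph{depth} of the position $(i,j)$.
It is invariant under rotation.
We compute the coefficients by increasing depth.

Let $l<\nu$, and suppose that the coefficients of depth less than $l$ are known.
Those of depth $l$ lie on the four sides of a square.
By~\eqref{eq:rot}, they are given by the four polynomials
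\[
S_h(y)=\sum_{j=l}^{2\nu-l}c^{(h)}_{l,j}\,y^{j-l}\qquad(0\leq h<4),
\]
of degree at most $2(\nu-l)$.
The difference $C^{(h)}_l-y^lS_h$ involves only smaller depths, so it is known.
Hence we know the values of $S_h$ at $2(\nu-l)$ distinct points of the form $\eps q^k$.
Let $G$ be the monic polynomial with these roots, and let $I_h$ be the interpolant of degree less than $2(\nu-l)$.
Then
\[
S_h=I_h+\lambda_hG,\qquad\text{where }\lambda_h=c^{(h)}_{l,2\nu-l}.
\]

Adjacent sides share a corner: by~\eqref{eq:rot}, the constant term of $S_{h+1}$ is $q^{a_h}\lambda_h$ for a known integer $a_h$, indices being taken modulo~4.
The four unknowns therefore satisfy
\[
q^{a_h}\lambda_h-G(0)\,\lambda_{h+1}=I_{h+1}(0)\qquad(h\in\bZ/4\bZ).
\]
The determinant of this system is $q^{a_0+a_1+a_2+a_3}-G(0)^4$.
It takes the value 1 at $\eps=0$, so it is nonzero, and the $S_h$ are determined.

The only coefficient of depth $\nu$ is the central one.
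It is the only unknown coefficient of $C^{(0)}_\nu$, and the one available value of this polynomial determines it.
All steps are linear, and each depth requires $\bigO(1)$ evaluations and interpolations in degree~$\bigO(n)$.
\end{proof}

\subsection{Two triangular products fit in one approximate matrix product}

The next lemma is a monomial degeneration in the sense of Strassen~\cite{Str87}.

\begin{lemma}\label{lem:pair}
Let $\eta$ be an indeterminate.
Let $U,V$ be lower-triangular matrices of size $n$, and $U',V'$ lower-triangular matrices of size $n-2$.
One product of $n\times n$ matrices and $\bigO(n^2)$ scalings by powers of $\eta$ give $UV$ and $U'V'$, up to errors which are bilinear forms in the entries, with coefficients in $\eta\,\bZ[\eta]$.
\end{lemma}

\begin{proof}
Reversing the order of rows and columns, we make $U'$ and $V'$ upper triangular.
Let $\tilde U$ and $\tilde V$ agree with $U$ and $V$ on and below the diagonal.
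Above it, set
\[
\tilde U_{t,s}=\eta^{2(s-t)-1}U'_{t,s-1}\quad(t<s\leq n-2),\qquad
\tilde V_{s,k}=\eta^{2(k-s)-1}V'_{s-1,k-2}\quad(1\leq s<k),
\]
and let the remaining entries be zero.
Modulo $\eta$, the product $\tilde U\tilde V$ is~$UV$.

Now let $k\geq t+2$, and consider the sum $\sum_s\tilde U_{t,s}\tilde V_{s,k}$.
Its terms with $t<s<k$ add up to $\eta^{2(k-t)-2}(U'V')_{t,k-2}$.
The terms with $s\leq t$ or $s\geq k$ are divisible by $\eta^{2(k-t)-1}$.
Dividing by $\eta^{2(k-t)-2}$ thus gives the entries of $U'V'$ modulo~$\eta$.
\end{proof}

The complete algorithm is shown in Fig.~\ref{fig:four}.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.85\textwidth}
\begin{center}\textsf{MulFour}$(B,A)$\end{center}
\textbf{Input:} $A,B\in\bK[X]\langle D\rangle$ of bidegree less than $(n,n)$.\\
\textbf{Output:} $BA+\bigO(\eps)$.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Convert $B$ and $A$ to $Q_n$, and form $B^{(h)}$ and $A^{(h)}$ for $0\leq h<4$.
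\item Evaluate $T$ and $T'$ on these elements.
\item For each $h$, approximate $T(C^{(h)})$ and $T'(C^{(h)})$ by one matrix product (Lemma~\ref{lem:pair}).
\item Interpolate by Proposition~\ref{prop:peel}, and convert to the basis $\hat X^i\hat D^j$.
\end{enumerate}
\end{minipage}}
\caption{\label{fig:four}Approximate product with four matrix products.}
\end{figure}

\begin{theorem}\label{thm:four}
Let $\bK$ be any field and let $D$ be $\Dx$ or $\theta$.
The product in $\bK[X]\langle D\rangle$ in bidegree less than $(n,n)$ is approximately computed by four $n\times n$ matrix products, with linear maps that cost $\softO(n^2)$ operations in $\bK(\eps)$.
For $n\geq4$, it is not approximately computed by three, whatever the cost of the linear maps.
\end{theorem}

\begin{proof}
Steps 1, 2 and 4 of \textsf{MulFour} are $\bL$-linear and have the stated cost.
If Step~3 were exact, the output would be $BA+\bigO(\eps)$, by \S\ref{ssec:deform} and Proposition~\ref{prop:peel}.
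Let $M\geq0$ bound the orders of the poles at $\eps=0$ of the coefficients of the two input maps and of the output map.
With $\eta=\eps^{3M+1}$, the errors of Step~3 change the output by~$\bigO(\eps)$.

For the lower bound, note that $X^iD^j\cdot X^kD^l$ equals $X^{i+k}D^{j+l}$ plus terms of lower order and of no larger degree.
By induction on the order, the products $BA$ span a space of dimension $(2n-1)^2$.
Vectors which are independent over $\bK$ remain independent over $\bL$ after adding terms $\bigO(\eps)$.
So \eqref{eq:approx} implies $cn^2\geq(2n-1)^2$, and the right-hand side exceeds $3n^2$ for $n\geq4$.
\end{proof}

In particular, the border rank of the operator product is at most four times that of $\Mat nnn$.

\subsection{An exact saving in $\bK[X]\langle\theta\rangle$}

Sharing one product between two triangles also improves the exact count of~\cite[\S3.1]{BCL08}, through Karatsuba's identity.

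\begin{proposition}
In characteristic zero, the product in $\bK[X]\langle\theta\rangle$ in bidegree less than $(n,n)$ is computed exactly by seven $n\times n$ matrix products and $\softO(n^2)$ ops.
\end{proposition}

\begin{proof}
The matrix of $A=\sum_iX^iA_i(\theta)$ acting on $\bK[X]$ has the entry $A_i(k)$ at position $(k+i,k)$.
Cut into $n\times n$ blocks, it has lower-triangular blocks $L_j$ at positions $(j,j)$, strictly upper-triangular blocks $U_j$ at positions $(j+1,j)$, and zeros elsewhere.
Call $L'_j,U'_j$ the blocks of~$B$.
The operator $BA$ is recovered by interpolation from its block columns $j=0,1$, whose nonzero blocks are
\[
L'_jL_j,\qquad U'_jL_j+L'_{j+1}U_j,\qquad U'_{j+1}U_j.
\]
Compute directly the six products other than $L'_1L_1$ and $U'_1U_0$.
The latter two have disjoint supports, and their sum is $(L'_1+U'_1)(L_1+U_0)-L'_1U_0-U'_1L_1$.
\end{proof}

\section{Product over the integers}\label{sec:bits}

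Let $A,B\in W_{n,n}$ have integer coefficients of absolute value at most $2^\tau$.
We may assume that $n$ is a power of two.
We carry out the matrix products on pieces of $B$ and $A$ whose products have short coefficients, and we let the integers grow only during linear steps, as in binary splitting.

For each power of two $k\leq n$, cut the arrays of canonical coefficients into strips:
\[
B=\sum_{u<n/k}X^{uk}B_{k,u},\qquad A=\sum_{v<n/k}A_{k,v}\Dx^{vk},\qquad B_{k,u}\in W_{k,n},\quad A_{k,v}\in W_{n,k}.
\]
The products $P_{k,u,v}=B_{k,u}A_{k,v}$ lie in $W_{2n,2n}$.
They satisfy $P_{n,0,0}=BA$ and
\begin{equation}\label{eq:merge}
P_{2k,u,v}=\sum_{i,j\in\{0,1\}}X^{ik}\,P_{k,2u+i,2v+j}\,\Dx^{jk}.
\end{equation}
Their canonical coefficients can be long even for $k=1$, but their reversed coefficients are short.

\begin{lemma}\label{lem:height}
In the reversed basis, the coefficients of $P_{k,u,v}$ have absolute value at most $n^4\,2^{2\tau}(2n)^{2k}$.
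\end{lemma}

\begin{proof}
This operator is a combination of at most $n^4$ words $X^i(\Dx^jX^{i'})\Dx^{j'}$, with $i,j'<k$ and $j,i'<n$, and with coefficients bounded by $2^{2\tau}$.
The middle factor belongs to the reversed basis.
We have
\[
X\cdot\Dx^bX^a=\Dx^bX^{a+1}-b\,\Dx^{b-1}X^a,\qquad
\Dx^bX^a\cdot\Dx=\Dx^{b+1}X^a-a\,\Dx^bX^{a-1},
\]
and all exponents stay below~$2n$.
So each of the fewer than $2k$ outer letters multiplies the sum of the absolute values of the coefficients by at most~$2n$.
\end{proof}

\begin{theorem}\label{thm:bits}
Let $\rho>1+\sqrt5$.
Two operators in $\bZ[X]\langle\Dx\rangle$ of bidegree less than $(n,n)$, with coefficients of at most $n^{2/\sqrt5}$ bits, can be multiplied exactly in $\bigO(n^\rho)$ bit operations.
\end{theorem}

\begin{proof}
Put $\mu=2/\sqrt5$, and let $k_0$ be the least power of two with $k_0\geq n^\mu$.
For $k=k_0,2k_0,\dots,n$, we compute all the $P_{k,u,v}$ over $\bZ$ in the reversed basis.
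As $\tau\leq k$, Lemma~\ref{lem:height} shows that their coefficients have $\bigO(k\log n)$ bits.
It is thus enough to compute them modulo $\bigO(k)$ primes larger than $n$, each of $\bigO(\log n)$ bits.
Simultaneous reduction and Chinese remaindering of integers have softly linear cost~\cite[Ch.~10]{GaGe}.
The constants used in \S\ref{sec:tiles} and \S\ref{ssec:large}, namely factorials and data for interpolation, are computed modulo each prime within the bounds given there.

Let first $k=k_0$.
Modulo each prime, cut every $B_{k,u}$ and every $A_{k,v}$ into $n/k$ tiles in $W_{k,k}$, as in Proposition~\ref{prop:tiles}.
The products of tiles needed for all pairs $(u,v)$ form a single instance of $[n^2/k^2,n^2/k^2]_{k,k}$.
By Proposition~\ref{prop:large} and Lemmas \ref{lem:reorder} and~\ref{lem:cut}, all the $P_{k,u,v}$ are obtained from $\bigO(1)$ instances of $\Mat{n^2/k}k{n^2/k}$ and $\softO(n^4/k^2)$ further ops.

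Apply~\eqref{eq:rect} over $\bQ$ with $s=\mu/(2-\mu)>1/2$.
Up to an arbitrarily small loss, this exponent is achieved by recursive use of one fixed bilinear algorithm with rational coefficients.
For large $n$, that algorithm is valid modulo all our primes.
Summed over the primes, the matrix products therefore have a bit cost with exponent arbitrarily close to
\[
\mu+(2-\mu)\Bigl(1+s+\frac1{4s}\Bigr)=1+\frac1\mu+\frac{5\mu}4=1+\sqrt5.
\]
The other steps at this level cost $\softO(n^4/k_0)$ bit operations.

To pass from $k$ to $2k$, apply~\eqref{eq:merge} modulo each prime.
By Lemma~\ref{lem:reorder}, this takes $\softO(n^2)$ ops for each of the $\bigO(n^2/k^2)$ pairs $(u,v)$, hence $\softO(n^4/k)$ bit operations in all.
The sum over all levels is $\softO(n^{4-\mu})$, and $4-\mu<3.11$.

Finally, the canonical coefficients of $BA$ have $\bigO(n\log n)$ bits by Leibniz's rule.
They are obtained from the reversed ones by Lemma~\ref{lem:reorder} modulo $\bigO(n)$ primes, in $\softO(n^3)$ bit operations.
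\end{proof}

\section{Conclusions, open questions}

By Theorem~\ref{thm:equiv}, further progress on the arithmetic cost of dense products in $\bK[X]\langle\Dx\rangle$, beyond constant factors and softly linear terms, amounts to progress on products of polynomial matrices.

The constant of Theorem~\ref{thm:four} counts products over $\bK(\eps)$.
Removing $\eps$ by interpolation costs a factor that grows with~$n$.
For exact linear reductions in characteristic zero and $n\geq4$, the least number of $n\times n$ products remains between 4 and 8 for $\Dx$, and between 4 and 7 for~$\theta$.

For small integer coefficients, the output has $\softO(n^3)$ bits, and we do not know whether the exponent 3 can be reached without proving $\omega(1)=2$.
The algorithms of this paper have not been implemented.

\end{document}
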